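\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\st}{\mathrm{SS}}
\newcommand{\us}{\mathrm{US}}

\title{The Price of Harmonic Degeneracy in Single-Input Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much rational relations among the spectral gaps of the control operator can slow down a finite-dimensional quantum system with one unbounded scalar control. Consider drifts with zero diagonal whose couplings form a tree, with pairwise distinct gaps taken from a set $\Omega$ of $n$ frequencies. The largest slowdown, relative to a generic spectrum, is $\sqrt\kappa$ up to powers of $\log n$, both for state-to-state transfer and for unitary synthesis. Here $\kappa$ is the largest ratio of cardinality to additive dimension among subsets of $\Omega$. For infinite $\Omega$, the slowdown is bounded if and only if $\Omega$ is a Sidon set in the sense of harmonic analysis. The lower bounds count reachable targets. The upper bounds rest on an estimate for the interpolation of Gaussian data by positive measures. As an application, on a complete binary tree with $d$ levels and unit couplings, the worst-case transfer time is of order $\log d$ for the gaps $1,2,4,8,\dots$, and is $d^{1/2+o(1)}$ for distinct integer gaps of polynomial size.
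\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Control times and the spectrum of the control operator}

Let $d\ge2$ and $A,B\in\mathfrak{su}(d)$. We study the system
\begin{equation}\label{eq:main}
\dot x(t)=(A+u(t)B)\,x(t),\qquad u\in L^1_{loc},
\end{equation}
in a basis $(e_j)$ where $B=\operatorname{diag}(ib_j)$. The diagonal part of $A$ is $A_D$. We write $\tau_\st(A,B)$ for the supremum, over pairs of unit vectors, of the infimal time needed to steer the first to the second. Likewise, $\tau_\us(A,B)$ is the supremum over $U\in SU(d)$ of the infimal time needed to obtain the propagator $U$.

A pair of levels $j\ne k$ is \emph{coupled} if $A_{jk}\neq0$. Its \emph{gap} is $|b_j-b_k|$, and $\Omega(A,B)$ is the set of gaps of coupled pairs. Following Chambrion \cite{Ch}, a coupled pair is \emph{non-resonant} if no other coupled pair has the same gap. The non-resonant pairs are the edges of the \emph{coupling graph}.

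\begin{assumption}\label{ass}
The spectrum of $B$ is simple and the coupling graph is connected.
\end{assumption}

These worst-case times depend on $B$ only through the closure of $e^{\R B}$, and they can only decrease when this torus grows \cite[Lemmas 8 and 9]{Ch}. They are therefore smallest for a \emph{generic} diagonal matrix $B^\sharp$, one whose differences $b_{j+1}-b_j$ are independent over $\mathbb Q$. We denote these smallest values by $\tau^\sharp_\st(A)$ and $\tau^\sharp_\us(A)$.

In the upper bounds of \cite{Ch}, the arithmetic of the gaps contributes a factor of at most $4$. Our question is what it contributes to the times themselves. We pose it on trees, where no cycle forces a relation among the gaps.

\begin{definition}[Tree System]
A pair $(A,B)$ satisfying Assumption \ref{ass} is a \emph{tree system} if $A_D=0$ and the coupled pairs form a tree. Its $d-1$ gaps are then distinct.
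\end{definition}

\begin{problem}[Price of Degeneracy]
Given a non-empty set $\Omega\subset(0,\infty)$ and $\bullet\in\{\st,\us\}$, estimate
\[
\Pi_\bullet(\Omega)=\sup\frac{\tau_\bullet(A,B)}{\tau^\sharp_\bullet(A)},
\]
the supremum being over tree systems of any dimension with $\Omega(A,B)\subset\Omega$.
\end{problem}

\subsection{Main results}

The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsubsection{Two-sided estimates}

\begin{definition}[Additive Dimension and Redundancy]
A finite set of real numbers is \emph{quasi-independent} if its subsets have pairwise distinct sums. The \emph{additive dimension} $q(F)$ of a finite set $F$ is the largest cardinality of a quasi-independent subset. The \emph{redundancy} of $\Omega$ is
\[
\kappa(\Omega)=\sup\{|F|/q(F):\ \emptyset\ne F\subset\Omega,\ F\text{ finite}\}.
\]
\end{definition}

For instance, $\kappa=1$ for the powers of $2$, while $\kappa(\{1,\dots,n\})$ is of order $n/\log n$. Both sets have rational rank one.

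\begin{theorem}[Square-Root Law]\label{th:price}
Let $\Omega\subset(0,\infty)$ have $n$ elements and redundancy $\kappa$. Then
\[
\frac{c\sqrt\kappa}{\log^{3/2}(2\kappa)}\le\Pi_\st(\Omega)\le C\sqrt\kappa\,\log^{17}(2n),
\qquad
\frac{c\sqrt\kappa}{\log^{1/2}(2\kappa)}\le\Pi_\us(\Omega)\le C\sqrt\kappa\,\log^{16}(2n).
\]
\end{theorem}

Bounded prices have an exact characterization. Recall that $\Omega$ is a \emph{Sidon set} if there is $S<\infty$ such that $\sum|a_\omega|\le S\sup_{v\in\R}|\sum a_\omega e^{i\omega v}|$ for every finitely supported family $(a_\omega)_{\omega\in\Omega}$.

\begin{theorem}[Harmless Sets of Gaps]\label{th:sidon}
For a non-empty set $\Omega\subset(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega$ is a Sidon set.
\item[(ii)] $\Pi_\st(\Omega)<\infty$.
\item[(iii)] $\Pi_\us(\Omega)<\infty$.
\item[(iv)] There is $C_\Omega<\infty$ such that $\tau_\bullet(A,B)\le C_\Omega\tau_\bullet^\sharp(A)$ for $\bullet=\st,\us$, whenever Assumption \ref{ass} holds, all coupled pairs are non-resonant, and $\Omega(A,B)\subset\Omega$.
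\end{enumerate}
\end{theorem}

In (iv), the graph may have cycles and $A_D$ is arbitrary.

\subsubsection{An upper bound for general coupling graphs}

Give the edge $\{j,k\}$ the length $l_{jk}=1/|A_{jk}|$.

\begin{proposition}[Diameter Bound for State-to-State Transfer]\label{pr:diam}
Under Assumption \ref{ass}, let $\Delta$ be the diameter, for these lengths, of a spanning tree of the coupling graph. With $\kappa=\kappa(\Omega(A,B))$,
\[
\tau_\st(A,B)\le C\Delta\,\min\bigl\{\sqrt\kappa\,\log^{17}d,\ \sqrt d\,\log d\bigr\}.
\]
\end{proposition}

Our estimates give an exponential separation on a fixed drift.

\begin{corollary}[Binary Tree]\label{co:binary}
Consider a tree system on the complete binary tree with $d\ge3$ vertices, with $|A_{jk}|=1$ on every edge.
\begin{enumerate}
\item[(a)] If $B$ is generic, or if the gaps are $1,2,4,\dots,2^{d-2}$, then $c\log d\le\tau_\st\le C\log d$.
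\item[(b)] If the gaps are integers not exceeding $d^a$, then
$c_a\sqrt d/\log d\le\tau_\st\le C\sqrt d\,\log^2d$, where $c_a>0$ depends only on $a$.
\end{enumerate}
\end{corollary}

\subsubsection{Interpolation by positive measures}

The factor $\sqrt\kappa$ in the upper bounds comes from a statement in harmonic analysis.

\begin{theorem}[Positive Interpolation of Gaussian Data]\label{th:interp}
Let $\Omega\subset(0,\infty)$ have $n$ elements, and let $(g_\omega)_{\omega\in\Omega}$ be independent standard Gaussian vectors in $\C=\R^2$. Then, with $\mu$ ranging over finite positive measures on $\R$,
\[
\E\,\inf\Bigl\{\mu(\R):\ \int e^{i\omega v}\,d\mu(v)=g_\omega\ \text{ for all }\omega\in\Omega\Bigr\}
\le C\sqrt{\kappa(\Omega)}\,\log^{16}(2n).
\]
\end{theorem}

No such bound holds for all unimodular data. On $\{1,\dots,n\}$, the constant $-1$ requires mass at least $n$, by positivity of the associated Toeplitz matrix. Our protocols must therefore be randomized, even though the target is fixed.

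\begin{remark}[Scope]
Theorem \ref{th:price} describes the worst tree for given frequencies, and does not say that every tree is slowed down. The logarithmic exponents are not optimized. Systems that violate Assumption \ref{ass}, such as the truncated rotor of \cite{Ch}, are not covered.
\end{remark}

\subsection{State of the art and comparison}

\subsubsection{Upper bounds on the control time}

Agrachev and Chambrion \cite{AC} estimate the control time for generic $B$. Lee, Arenz, Burgarth and Rabitz \cite{LABR} obtain graph bounds by decoupling single edges. For degenerate spectra, the closest work is \cite[Proposition 5]{Ch}, which gives
\begin{equation}\label{eq:chambrion}
\tau_\st\le\eta\sum_{e\in\mathbf T}\alpha_e\,l_e
\end{equation}
for a spanning tree $\mathbf T$. The factor $\eta\in\{\pi/2,\pi\}$ depends on the rational rank. The factor $\alpha_e\in[1,2]$ depends on the first integer multiple of the gap of $e$ that is another gap. Chambrion and Mendico \cite{CM1,CM2} apply this bound to random control operators, which are almost surely generic.

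The factors $\alpha_e$ measure the cost of driving one edge. The redundancy governs the cost of driving many edges at once, and the two can point in opposite directions. On the binary tree, the gaps $1,2,4,\dots$ give $\alpha_e=2$ on all edges but one, yet transfer takes time of order $\log d$. The gaps $d,\dots,2d-2$ give $\alpha_e=1$ everywhere, yet it takes time $d^{1/2+o(1)}$. In both cases \eqref{eq:chambrion} is of order $d$. On a path, \eqref{eq:chambrion} remains better than Proposition \ref{pr:diam}. We borrow from \cite{Ch} the relaxed system and the idea of gathering the state at a root.

\subsubsection{Lower bounds on the control time}

The spectral, chordal and Ehrenfest bounds of \cite[Propositions 1--4]{Ch} depend on $B$ only through its eigenbasis. They hold for $B^\sharp$ too, so they cannot detect a slowdown. Wiedmann and Burgarth \cite{WB} derive speed limits from symmetries of the controls. Our argument instead counts reachable targets, in the spirit of Lloyd and Montangero \cite{LM}, but with no restriction on bandwidth or amplitude. We compress a control by Campbell's random product formula \cite{Ca}, whose error on a fixed state is dimension-free \cite{CHKT}. We remove the rounding bias by the multilevel device of Rhee and Glynn \cite{RG}.

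\subsubsection{Sidon sets}

Theorem \ref{th:sidon} uses two known results, applied to the discrete group $\R$.
\begin{itemize}
\item \emph{Pisier} \cite{P83} (see also \cite{Bo,Ka}): a set not containing $0$ is Sidon if and only if its redundancy is finite.
\item \emph{Drury} \cite{Dr}: on a symmetric Sidon set not containing $0$, every bounded function with $y(-\omega)=\overline{y(\omega)}$ is the restriction of the Fourier transform of a finite positive measure on the dual group.
\end{itemize}
We have not found the square-root estimate of Theorem \ref{th:interp} in the literature. Its proof uses Pisier's bound on the first Gaussian chaos \cite{P89} and, as in Drury's argument, a small parameter that suppresses higher-order terms. Passing through volume to handle a non-symmetric convex body is inspired by Milman and Pajor \cite{MP}.

\subsection{Content of the paper}

Section \ref{s:relax} introduces the relaxed system. Section \ref{s:interp} proves Theorem \ref{th:interp}, and Section \ref{s:upper} turns it into upper bounds on the control times. Section \ref{s:lower} proves the lower bounds. Section \ref{s:appl} deduces Theorem \ref{th:sidon} and Corollary \ref{co:binary}. Appendix \ref{s:gauss} states the classical Gaussian facts (G1)--(G5) used along the way.

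\section{The relaxed system}\label{s:relax}

\subsection{The convex set of simultaneous couplings}

Fix a set $\Omega\subset(0,\infty)$ with $n$ elements and put $\ell=\log(3n)$. We view $\C^\Omega$ as a real Euclidean space, with $\langle x,y\rangle=\operatorname{Re}\sum x_\omega\bar y_\omega$ and standard Gaussian vector $g$. Vectors are multiplied coordinatewise. The projection of $x$ onto the coordinates in $F$ is $x_F$. The support function of a set $Q$ is $h_Q$.

Let $\gamma(v)=(e^{i\omega v})_{\omega\in\Omega}$. The closure $\G$ of $\gamma(\R)$ is a compact group, and integration against its Haar probability $d\xi$ amounts to taking the mean in $v$. Define
\[
K=\operatorname{conv}\G,\qquad \|x\|_K=\inf\{s>0:x\in sK\},\qquad M(F)=\E\|g_F\|_K .
\]
The gauge $\|\cdot\|_K$ is subadditive, but it is not even in general. Since the frequencies are distinct and positive,
\begin{equation}\label{eq:moments}
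\int_\G\xi\,d\xi=0,\qquad\int_\G\langle x,\xi\rangle\,\xi\,d\xi=\frac x2 .
\end{equation}
When $\|x\|_1\le1$, the function $1+\langle x,\xi\rangle$ is a probability density. Together with the group law, this gives
\begin{equation}\label{eq:K}
\|x\|_K\le2\|x\|_1,\qquad K\cdot K\subset K .
\end{equation}
Interior points of $K$ belong to $\operatorname{conv}\gamma(\R)$. Hence the expectation in Theorem \ref{th:interp} is $M(\Omega)$.

\subsection{Relaxed dynamics}

Now take $\Omega=\Omega(A,B)$. For $y\in\C^\Omega$, let $A[y]$ be the skew-Hermitian matrix supported on the coupled pairs with $A[y]_{jk}=A_{jk}y_\omega$ when $b_k-b_j=\omega$. With $v(t)=\int_0^tu$, the propagator of \eqref{eq:main} is $e^{v(t)B+tA_D}W(t)$, where
\begin{equation}\label{eq:W}
\dot W=e^{-tA_D}A[y(t)]e^{tA_D}\,W,\qquad W(0)=I,
\end{equation}
and $y(t)=\gamma(v(t))$. A \emph{relaxed control} is any measurable $y$ with values in $K$. Since $0\in K$, a relaxed trajectory may pause.

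\begin{lemma}[Relaxation, cf.\ {\cite[Lemmas 8 and 9]{Ch}}]\label{le:relax}
Under Assumption \ref{ass}, let $\mathcal R_T$ be the set of endpoints $W(T)$ of relaxed trajectories. If $\mathcal R_T=SU(d)$, then $\tau_\us\le T$. If $\mathcal R_T\psi$ is the whole unit sphere for every unit vector $\psi$, then $\tau_\st\le T$.
\end{lemma}

\begin{proof}
By the relaxation theorem \cite[Chapter 8]{AS}, each element of $\mathcal R_T$ is a limit of endpoints with $y=\gamma(v)$ and $v$ piecewise constant. By $L^1$ approximation, we may take $v$ smooth with $v(0)=v(T)=0$. Thus the set attainable by \eqref{eq:main} at time $T$ is dense.

The Lie algebra generated by $A$ and $B$ contains $A_D+A[\gamma(v)]$ for all $v$, hence every $A[y]$. By connectedness it is $\mathfrak{su}(d)$. Krener's theorem \cite[Chapter 8]{AS} shows that the points steered to a given target within time $\varepsilon$ have non-empty interior. This interior meets the dense attainable set.
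\end{proof}

\subsection{Independent couplings}

Let $\cP_T$ be the set of endpoints $W(T)$ of $\dot W=H(t)W$, $W(0)=I$, where $H(t)$ is skew-Hermitian, has zero diagonal, and satisfies $|H_{jk}(t)|\le|A_{jk}|$. These sets increase with $T$ and satisfy $\cP_S\cP_T=\cP_{S+T}$. They are stable under inversion and under conjugation by diagonal unitaries.

Let $\T$ be the diagonal subgroup of $SU(d)$. By \eqref{eq:W}, for any diagonal $B$, every propagator at a time $t\le T$ lies in $\T\cP_T=\cP_T\T$. For a tree system with generic $B$, the set $K$ is the unit polydisc, so $\mathcal R_T=\cP_T$.

\begin{lemma}[Removal of the Diagonal Factor]\label{le:poly}
If $\T\cP_T=SU(d)$, and in particular if $T>\tau_\us^\sharp(A)$, then $\cP_{3T}=SU(d)$. If $T>\tau_\st^\sharp(A)$, then any unit vector is mapped to any other by an element of $\cP_{6T}$.
\end{lemma}

\begin{proof}
In the first case, $\cP_T$ contains a monomial matrix $W$ whose permutation is a $d$-cycle. As $Z$ ranges over diagonal unitaries, $W(ZW^{-1}Z^{-1})\in\cP_{2T}$ ranges over $\T$.

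In the second case, every unit vector has the form $We^{i\alpha}e_1$ with $W\in\cP_T$. Apply this to $e_2$ and conjugate $W$ by diagonal unitaries. It follows that $\cP_Te_1$ contains all unit multiples of $e_2$. Hence $\cP_{2T}e_1$ contains all unit multiples of $e_1$, and $\cP_{3T}e_1$ is the sphere. Now pass through $e_1$.
\end{proof}

\section{Driving Many Edges at Once}\label{s:interp}

This section involves only the finite set $\Omega$. We write $\kappa=\kappa(\Omega)$, and begin with a bound that ignores the arithmetic.

\begin{lemma}\label{le:trunc}
For every $F\subset\Omega$, $M(F)\le C\sqrt{|F|\ell}$.
\end{lemma}

\begin{proof}
Let $f(\xi)=\langle g_F,\xi\rangle$, and let $\tilde f$ be its truncation to $[-t,t]$, where $t=2\sqrt{|F|\ell}$. By \eqref{eq:moments},
\[
\tfrac12g_F=\int(t+\tilde f)\,\xi\,d\xi+\int(f-\tilde f)\,\xi\,d\xi .
\]
The first term has gauge at most $2t$. By \eqref{eq:K}, the second has gauge at most $2n\int|f-\tilde f|\,d\xi$. Each $f(\xi)$ is Gaussian with variance $|F|$, so $\E|f(\xi)-\tilde f(\xi)|\le\sqrt{|F|}\,e^{-2\ell}$.
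\end{proof}

For Theorem \ref{th:interp}, we shall build a Lipschitz map from Gaussian space into $K$ whose linear part is large in every coordinate, and then remove its non-linear part.

\subsection{Symmetry and smoothing}

Let $\Gamma$ be the compact group of orthogonal maps of $\C^\Omega$ generated by complex conjugation and by multiplication by elements of $\G$. It preserves $K$. For a square-integrable map $\Phi$ of $g$, let $\Phi=\sum_{j\ge0}\Phi^{(j)}$ be its expansion in Hermite polynomials of degree $j$. The noise operator is
\[
\mathsf O_\rho\Phi(g)=\E_{g'}\Phi\bigl(\rho g+\sqrt{1-\rho^2}\,g'\bigr)=\sum_j\rho^j\Phi^{(j)}(g),\qquad|\rho|\le1,
\]
where $g'$ is an independent copy of $g$. It preserves the property of taking values in $K$.

The coordinate planes are pairwise inequivalent, non-trivial, irreducible real representations of $\G$. A linear map commuting with $\G$ is therefore diagonal, and its entries are real if it also commutes with conjugation. Consequently, every $\Gamma$-equivariant $\Phi:\C^\Omega\to\C^\Omega$ satisfies
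\begin{equation}\label{eq:equiv}
\Phi^{(0)}=0,\qquad\Phi^{(1)}(g)=\lambda g,\qquad\lambda_\omega=\tfrac12\E\operatorname{Re}(\Phi_\omega\bar g_\omega).
\end{equation}
Any bounded measurable $\Phi$ can be made equivariant by passing to $\int_\Gamma\sigma^{-1}\Phi(\sigma g)\,d\sigma$. This \emph{averaging} does not change the numbers $\E\operatorname{Re}(\Phi_\omega\bar g_\omega)$. It also preserves $\Gamma$-invariant closed convex constraints on the values, and dependence on $g_F$ alone.

The first estimate below is Pisier's $K$-convexity bound \cite{P89}. The same proof gives the second.

\begin{lemma}\label{le:chaos}
Let $\mathsf N$ be a norm on a real space of dimension at most $2n$, and put $[\Phi]=(\E\,\mathsf N(\Phi)^2)^{1/2}$. Then, for $0\le\rho\le1/4$,
\[
[\Phi^{(1)}]\le C\ell\,[\Phi],\qquad
[\mathsf O_\rho\Phi-\Phi^{(0)}-\rho\Phi^{(1)}]\le C\rho^2\ell^2\,[\Phi].
\]
\end{lemma}

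\begin{proof}
Assume $[\Phi]=1$. By Jensen's inequality, $[\mathsf O_\rho\Phi]\le1$ for $|\rho|\le1$. By John's theorem and orthogonality, $[\Phi^{(j)}]\le\sqrt{2n}$. Truncate the series $\sum\rho^j\Phi^{(j)}$ at degree $\lceil C\ell\rceil$. On $[-1/2,1/2]$, the tail and its first two derivatives have norm at most $1$, so the polynomial part has norm at most $2$. Bernstein's inequality bounds its first two derivatives on $[-1/4,1/4]$ by $C\ell$ and $C\ell^2$. Taylor's formula concludes.
\end{proof}

\subsection{Interpolation by signed measures}

\begin{lemma}\label{le:signed}
Let $F\subset\Omega$ be a disjoint union of $D$ quasi-independent sets, and let $L=\{x_F-x'_F:x,x'\in K\}$. Then $\E\|g_F\|_L\le C\sqrt D\,\ell^2$.
\end{lemma}

\begin{proof}
If $I$ is quasi-independent, then $\int\prod_{\omega\in I}(1+a\operatorname{Re}\xi_\omega)\,d\xi=1$ for every $a$. Since $e^{sx}\le\cosh s+x\sinh s$ on $[-1,1]$, we get $\int\exp(s\sum_I\operatorname{Re}\xi_\omega)\,d\xi\le e^{s^2|I|/2}$. For $E\subset F$, H\"older's inequality then gives
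\[
\int\exp\Bigl(s\sum_{\omega\in E}\operatorname{Re}\xi_\omega\Bigr)d\xi\le e^{Ds^2|E|/2}.
\]
Take $s=1/(2D)$. The set where $\sum_E\operatorname{Re}\xi_\omega\ge|E|/2$ has measure at most $e^{-|E|/8D}$. This set is the ball $\|(\xi-1)_E\|_2\le\sqrt{|E|}$. So $\G$ contains at least $e^{|E|/8D}$ points whose projections to $\C^E$ are $\sqrt{|E|}$-separated. Sudakov's inequality (G3) yields
\begin{equation}\label{eq:width}
\E h_L(g_E)\ge\E h_K(g_E)\ge c|E|/\sqrt D .
\end{equation}

Choose a measurable $\Phi(g)\in\C^F$ with $h_L(\Phi)\le1$ and $\langle\Phi,g_F\rangle=\|g_F\|_L$, and average it. Its linear part $\lambda g$ satisfies $2\sum\lambda_\omega=\E\|g_F\|_L$. Lemma \ref{le:chaos}, for the norm $h_L$, gives $\E h_L(\lambda g)\le C\ell$. For $t>0$ and $E=\{\lambda\ge t\}$, (G1) and \eqref{eq:width} now imply $t|E|\le C\ell\sqrt D$. Thus the $j$-th largest coordinate of $\lambda$ is at most $C\ell\sqrt D/j$. Sum over $j$.
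\end{proof}

\subsection{Restoring positivity on a block}

A non-empty set $F\subset\Omega$ is a \emph{block} if, for some $D$, it is a disjoint union of $D$ non-empty quasi-independent sets and $|F|\ge Dq(F)/2$.

Every non-empty $E\subset\Omega$ contains a block with at least $|E|/(2\ell)$ elements. To see this, repeatedly remove from $E$ a quasi-independent subset of maximal cardinality. Group the removed sets according to the dyadic interval containing their cardinality. There are at most $2\ell$ groups, and the union of each group is a block.

Let $\pi_K$ be the Euclidean projection onto $K$, and put $\beta=\kappa^{-1/2}$.

\begin{lemma}[Block Estimate]\label{le:block}
For every block $F$,
\[
\E\langle\pi_K(\beta g_F),g_F\rangle\ge c\beta\,|F|\,\ell^{-5}.
\]
\end{lemma}

\begin{proof}
Put $m=|F|$ and $r=q(F)$, so that $Dr\le2m$. We construct a random point of $K$ that correlates with $g_F$ and has small Euclidean norm on all of $\Omega$.

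\smallskip\noindent\textbf{Step 1 (localization).}
Let $\{\omega_1,\dots,\omega_r\}\subset F$ be quasi-independent. By maximality, each element of $F$ is a combination of the $\omega_j$ with coefficients in $\{0,\pm1\}$. Let
\[
\Omega'=\Omega\cap\Bigl\{\sum a_j\omega_j:\ a_j\in\mathbb Z,\ |a_j|\le2r\Bigr\},\qquad n'=|\Omega'| .
\]
The subset sums of $\Omega'$ take at most $(4rn+1)^r$ values. Hence $q(\Omega')\le Cr\ell$, and
\begin{equation}\label{eq:nprime}
m\le n'\le C\kappa\ell\,m/D .
\end{equation}
Let $p$ be the law of $\sum U_j\omega_j$, with $U_j$ independent and uniform in $\{1,\dots,2r\}$. The non-negative function $|\sum_s\sqrt{p(s)}\,e^{isv}|^2$ has mean $1$. Averaging $\gamma(v)$ against it produces $\nu\in K$ with
\[
\nu_\omega=\sum_s\sqrt{p(s)p(s+\omega)}\in[0,1].
\]
This vanishes outside $\Omega'$. Translating $(U_j)$ by a vector of $\{0,\pm1\}^r$ changes its law by at most $1/2$ in total variation. Therefore $\nu_\omega\ge\sum_s\min\{p(s),p(s+\omega)\}\ge1/2$ for $\omega\in F$.

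\smallskip\noindent\textbf{Step 2 (covering).}
Consider the $\Gamma$-invariant Euclidean seminorm
\[
|x|_*^2=\|x_F\|_2^2/m+\|x_{\Omega'}\|_2^2/n',
\]
which equals $\sqrt2$ on $\G$. Discretizing the arguments of $\xi_{\omega_1},\dots,\xi_{\omega_r}$ with mesh $1/(2r^2n)$ gives a $\sqrt2/n$-net of $\G$ with at most $e^{Cr\ell}$ points.

We use Maurey's sampling argument. Each $x\in K$ is the mean of a random point of $\G$. By the variance identity, $x$ is within $\sqrt{2/J}$ of an average of $J$ points of $\G$. Take $J=\lfloor D/\ell\rfloor$ and round these points to the net. We obtain a cover of $K$ by at most $e^{Cm}$ balls of radius $R=4\sqrt{\ell/D}$. If $J=0$, the single ball centered at $0$ suffices.

\smallskip\noindent\textbf{Step 3 (moving a large piece to the origin).}
Put $K_a=\{x\in K:|x-a|_*\le R\}$, and let $w(a)=\E h_{K_a}(g_F)$ whenever $K_a\ne\emptyset$. By Lemma \ref{le:signed}, $g_F\in C\sqrt D\ell^2L$ with probability at least $1/2$. The Gaussian density is at most $1$, so
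\[
\operatorname{vol}(L)^{1/2m}\ge c/(\sqrt D\,\ell^2).
\]
By Step 2, $L$ is the union of at most $e^{Cm}$ projections of sets $K_a-K_{a'}$. One of these projections satisfies the same volume bound with a smaller $c$. Urysohn's inequality (G4) gives $w(a)+w(a')\ge cm/(\sqrt D\ell^2)$.

The function $w$ is $\G$-invariant. It is also concave, since $K_{ta+(1-t)a'}\supset tK_a+(1-t)K_{a'}$. The origin is a convex combination of points of any $\G$-orbit. Hence $w$ is maximal at $0$, and
\[
w(0)\ge cm/(\sqrt D\,\ell^2).
\]
Let $\Psi\in K_0$ be a measurable maximizer of $\langle\,\cdot\,,\nu g_F\rangle$ depending only on $g_F$. Average it, and set $\Phi=\nu\Psi$. This equivariant map takes values in $K$ by \eqref{eq:K}. Using (G1) and Step 1,
\begin{equation}\label{eq:Phi}
\E\langle\Phi,g_F\rangle\ge\tfrac12w(0),\qquad\|\Phi_F\|_2^2\le mR^2,\qquad\|\Phi\|_2^2\le n'R^2 .
\end{equation}

\smallskip\noindent\textbf{Step 4 (damping the other coordinates).}
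Since $\Phi$ depends only on $g_F$, \eqref{eq:equiv} shows that its linear part is supported in $F$. All remaining terms have degree at least two. Thus
\[
\E\|\mathsf O_\rho\Phi\|_2^2\le\rho^2mR^2+\rho^4n'R^2 .
\]
Take $\rho=c\sqrt{D/(\kappa\ell)}$ with $c$ small. By \eqref{eq:nprime}, $\rho^2\le m/n'\le1$. By \eqref{eq:Phi}, the point $x=\mathsf O_\rho\Phi\in K$ then satisfies
\[
\E\|x\|_2^2\le\beta^2m,\qquad\E\langle x,g_F\rangle\ge s\beta m,\qquad\text{with } s=c\ell^{-5/2}\le1 .
\]
The point $\pi_K(\beta g_F)$ maximizes $2\beta\langle y,g_F\rangle-\|y\|_2^2$ over $y\in K$. Comparing with $y=sx$ gives $2\beta\,\E\langle\pi_K(\beta g_F),g_F\rangle\ge s^2\beta^2m$.
\end{proof}

\subsection{Assembling the blocks}

\begin{proof}[Proof of Theorem \ref{th:interp}]
For a block $F$, the map $\Theta^F(g)=\pi_K(\beta g_F)$ is equivariant and $\beta$-Lipschitz. Let $\lambda^Fg$ be its linear part. The vector $\lambda^F$ vanishes outside $F$. It is non-negative on $F$: apply the monotonicity of $\pi_K$ to two inputs differing by the sign of $g_\omega$, and take expectations. Lemma \ref{le:block} gives $\sum_\omega\lambda^F_\omega\ge c\beta|F|\ell^{-5}$.

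Let $t$ be a probability vector on $\Omega$, with decreasing rearrangement $(t_j^*)$. Some $j$ satisfies $jt_j^*\ge1/\ell$. Choose a block $F$ of size at least $j/(2\ell)$ among the $j$ largest coordinates. Then $\sum t_\omega\lambda^F_\omega\ge c\beta\ell^{-7}$. By the finite minimax theorem, some convex combination $\Theta$ of the maps $\Theta^F$ has a linear part $\lambda g$ with
\[
\lambda_\omega\ge c\beta\ell^{-7}\qquad\text{for every }\omega\in\Omega .
\]
The map $\Theta$ is still centered, $\beta$-Lipschitz and $K$-valued.

Write $M=M(\Omega)$, which is finite by \eqref{eq:K}. Consider the norm $\mathsf N(x)=\|x\|_K+\|-x\|_K$. By (G5), (G1) and (G2), $(\E\,\mathsf N(\Theta)^2)^{1/2}\le C\beta M$. Since $\mathsf O_\rho\Theta\in K$, (G1) and Lemma \ref{le:chaos} give, for $0<\rho\le1/4$,
\[
c\rho\beta\ell^{-7}M\le\E\|\rho\lambda g\|_K\le1+\E\,\mathsf N(\mathsf O_\rho\Theta-\rho\lambda g)\le1+C\rho^2\ell^2\beta M .
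\]
Take $\rho$ equal to a small constant times $\ell^{-9}$. The last term is absorbed by the left side, and $M\le C\ell^{16}/\beta$.
\end{proof}

\section{Upper Bounds via Randomized Routing}\label{s:upper}

\subsection{State-to-state transfer}

The rotations of angles $\theta$ and $\theta-2\pi$ coincide. Choosing between them at random centers the control without changing its effect.

\begin{proposition}\label{pr:ss}
Under Assumption \ref{ass}, let $\mathbf T$ be a spanning tree of the coupling graph, with diameter $\Delta$ and set of gaps $F\subset\Omega(A,B)$. Then
\[
\tau_\st(A,B)\le C\Delta\,M(F)\sqrt{\log d}.
\]
For a tree system, one also has $\Delta/2\le\tau^\sharp_\st(A)\le8\pi\Delta$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (a parallel schedule).}
Root $\mathbf T$ at a vertex $o$, and put $t_p=\Delta-\operatorname{dist}(o,p)\ge0$. For a vertex $p$ and $a\in\mathbb Z$, let $S(p,a)$ be the set of children $j$ of $p$ with $2^{a+1}\le l_{pj}<2^{a+2}$. To each non-empty set $S(p,a)$, assign the time window
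\[
[t_p-2^{a+1},\,t_p-2^a).
\]
This window lies in $[t_j,t_p)$ for every $j\in S(p,a)$. It follows that overlapping windows involve disjoint vertex sets $\{p\}\cup S(p,a)$.

Start from a given state and treat the windows in order of their starting times. In each one, apply at constant speed a \emph{pulse} $\exp(\theta(e_pw^*-we_p^*))$. Here $w$ is a unit vector proportional to the restriction of the current state to $S(p,a)$. Choose the phase of $w$ and the angle $\theta\in[0,\pi/2]$ so that the pulse empties $S(p,a)$. If that set is already empty, take $\theta=0$ and any unit $w$ supported on it. An emptied child is never touched again, so at time $\Delta$ the state is a multiple of $e_o$.

Two pulses of angle $\pi/2$ on an edge $\{o,j\}$, each of duration $l_{oj}$, adjust its phase. Then undo the gathering of the target state. In total we have at most $2d$ pulses in $[0,4\Delta]$.

The generator of pulse $i$ is $A[\theta_iy_i]$, where $y_i$ is supported in $F$. In a gathering window, the coordinate of $y_i$ on the edge $\{p,j\}$ has modulus $l_{pj}|w_j|/2^a\le4|w_j|$. Thus $\|y_i\|_2\le4$ for all pulses, and simultaneous $y_i$ have disjoint supports. In particular, the total control has sup norm at most $2\pi$. For tree systems, Lemma \ref{le:relax} gives $\tau_\st^\sharp\le8\pi\Delta$.

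\smallskip\noindent\textbf{Step 2 (random angles).}
Independently for each pulse, let $\vartheta_i=\theta_i-2\pi$ with probability $\theta_i/2\pi$, and $\vartheta_i=\theta_i$ otherwise. These variables are centered and bounded by $2\pi$. Every outcome performs the same transfer. The endpoints of the windows cut $[0,4\Delta]$ into at most $4d+1$ intervals $J$. On $J$ the control is $Y_J(\vartheta)=\sum_{i\text{ active on }J}\vartheta_iy_i$.

The edges of $\mathbf T$ are non-resonant. Hence there are unimodular vectors $\zeta(t)$ with $e^{tA_D}A[y]e^{-tA_D}=A[\zeta(t)y]$ for $y\in\C^F$. Given $\sigma>0$, define
\[
\varphi_J(\vartheta)=\frac1{\sigma|J|}\int_{\sigma J}\|\zeta(t)Y_J(\vartheta)\|_K\,dt .
\]
These functions are non-negative and sublinear. The linear map $\zeta(t)Y_J$ has norm at most $4$. For a standard real Gaussian vector $G$, (G1) therefore gives $\E\varphi_J(G)\le4M(F)$. By (G1) and (G2),
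\[
\E\max_J\varphi_J(\vartheta)\le C\,\E\max_J\varphi_J(G)\le CM(F)\sqrt{\log d}.
\]
The right side does not depend on $\sigma$. Take $\sigma$ equal to it, and fix an outcome with $\varphi_J(\vartheta)\le\sigma$ for all $J$.

\smallskip\noindent\textbf{Step 3 (change of time).}
On $\sigma J$, use the relaxed control $s(t)\zeta(t)Y_J$, where $0\le s(t)\le1/\|\zeta(t)Y_J\|_K$. If $Y_J=0$, pause. The generator in \eqref{eq:W} is $s(t)A[Y_J]$. By Jensen's inequality,
\[
\int_{\sigma J}\frac{dt}{\|\zeta(t)Y_J\|_K}\ge\frac{\sigma|J|}{\varphi_J(\vartheta)}\ge|J| .
\]
So we can arrange $\int_{\sigma J}s=|J|$, which reproduces the schedule in time $4\sigma\Delta$. Lemma \ref{le:relax} gives the upper bound.

\smallskip
Finally, for a tree system we apply the Ehrenfest argument of \cite[Proposition 4]{Ch}. Take a path of length $\Delta$. Let $O$ be diagonal, with $O_{jj}$ the position along the path of its vertex nearest to $j$. Then $[O,B]=0$, and $[O,A]$ has entries of modulus $1$ on the path and $0$ elsewhere. The quantity $\psi^*O\psi$ therefore varies at speed at most $2$, which gives $\tau^\sharp_\st\ge\Delta/2$.
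\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:diam}]
Here $n\le d^2$ and $|F|=d-1$. By (G1), $M(F)\le M(\Omega(A,B))$. Combine Proposition \ref{pr:ss} with Theorem \ref{th:interp} and Lemma \ref{le:trunc}.
\end{proof}

\subsection{Unitary synthesis}

Here we can compare the two times without computing either of them.

\begin{proposition}\label{pr:us}
For a tree system, $\tau_\us(A,B)\le6M\,\tau_\us^\sharp(A)$, where $M=M(\Omega(A,B))$.
\end{proposition}

\begin{proof}
Let $\mathsf t(U)$ be the least time in which a relaxed trajectory reaches $U$. This function is lower semicontinuous by Filippov's theorem. It is subadditive because $A_D=0$.

Let $T>\tau^\sharp_\us(A)$. By Lemma \ref{le:poly}, each $U\in SU(d)$ is reached in \eqref{eq:W} at time $3T$ by a control with $\|y(s)\|_\infty\le1$. Let $Z$ be a uniformly random diagonal unitary. Then $ZUZ^{-1}$ is reached by the control $zy(s)$, where $z$ lists the ratios of the entries of $Z$ along the edges. Since the graph is a tree, the coordinates of $z$ are independent and uniform on the circle.

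We may write $g_\omega=|g_\omega|z_\omega$ with independent moduli, and $\E|g_\omega|\ge1$. Reparametrizing time, then using Jensen's inequality and (G1), we get
\[
\E\,\mathsf t(ZUZ^{-1})\le\int_0^{3T}\E\|zy(s)\|_K\,ds\le\int_0^{3T}\E\|gy(s)\|_K\,ds\le3TM .
\]
So the Haar average of $\mathsf t$ is at most $3TM$. Integrating $\mathsf t(U)\le\mathsf t(UV^{-1})+\mathsf t(V)$ over $V\in SU(d)$ gives $\mathsf t(U)\le6TM$ for every $U$. Apply Lemma \ref{le:relax}.
\end{proof}

Cardinality and redundancy do not increase when passing from $\Omega$ to $\Omega(A,B)$. Thus Propositions \ref{pr:ss} and \ref{pr:us}, with Theorem \ref{th:interp}, prove the upper bounds of Theorem \ref{th:price}.

\section{Lower Bounds via Counting}\label{s:lower}

In this section, $\Omega$ has $n$ elements, $r$ is an integer with $q(\Omega)\le r\le n$, and $k=n/r$. The symbol $k_0$ denotes a sufficiently large absolute constant.

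\subsection{Compression of controls}

\begin{lemma}[Entropy of the Control Torus]\label{le:entropy}
For $0<\delta\le1/2$, the group $\G$ is covered by at most $\exp(Cr\log(k/\delta))$ balls of radius $\delta$ for the sup norm.
\end{lemma}

\begin{proof}
For an integer $Q\ge1$, let $\Sigma$ be the set of sums $\sum a_\omega\omega$ with integers $0\le a_\omega\le Q$. We count them by an argument of Sauer--Shelah type. Among all representations of $s\in\Sigma$ by a non-negative integer vector $a$, take the first when vectors are ordered by $\|a\|_1$ and then lexicographically. Its support is quasi-independent. Otherwise the support contains disjoint sets $I\ne J$ with equal sums, and one of $a\pm(1_I-1_J)$ is an earlier representation. Since $\|a\|_1\le Qn$,
\[
|\Sigma|\le\binom nr\binom{Qn+r}r\le(2e^2Qk^2)^r .
\]

On $\G$, the function $P(\xi)=\prod_\omega((1+\xi_\omega)/2)^Q$ is a convex combination of the characters indexed by $\Sigma$. Hence $\int|P|^2\,d\xi\ge1/|\Sigma|$. Also $|P(\xi)|^2\le\exp(-Q\|\xi-1\|_2^2/4)$. With $R^2=4Q^{-1}\log(2|\Sigma|)$, the ball $\|\xi-1\|_2\le R$ thus has measure at least $1/(2|\Sigma|)$. By packing, $\G$ is covered by at most $2|\Sigma|$ Euclidean balls of radius $2R$.

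Choose $Q=\lceil(Ck/\delta)^3\rceil$, so that $16R^2/\delta^2\le r$. If $\|x\|_2\le2R$, round the $2n$ real coordinates of $2x/\delta$ towards zero. The resulting integer vector $a$ satisfies $\|x-\delta a/2\|_\infty\le\delta$ and $\|a\|_1\le\|a\|_2^2\le r$. There are at most $\binom{4n+r}r\le(5ek)^r$ such vectors. Multiplying the two counts proves the lemma.
\end{proof}

\begin{lemma}[Unbiased Rounding]\label{le:sample}
For every $N\ge1$ there is a set $\mathcal N\subset(\C^\Omega)^N$, with $\log|\mathcal N|\le CNr\log(2k)$, having the following property. For all $\hat y_1,\dots,\hat y_N\in K$, there are independent random vectors $Y_i$ such that
\[
\E Y_i=\hat y_i,\qquad\|Y_i\|_\infty\le3,\qquad\mathbb P\bigl((Y_1,\dots,Y_N)\in\mathcal N\bigr)\ge3/4 .
\]
\end{lemma}

\begin{proof}
For each $j\ge1$, fix a cover as in Lemma \ref{le:entropy} with $\delta=2^{-j}$. For $\xi\in\G$, let $\xi^j$ be the center of a ball containing $\xi$, and put $\xi^0=0$. Draw $\xi\in\G$ from a finitely supported law with mean $\hat y_i$. Independently, draw $J_i\ge1$ with $\mathbb P(J_i=j)=2^{-j}$. Set
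\[
Y_i=2^{J_i}(\xi^{J_i}-\xi^{J_i-1}).
\]
The sup norm is at most $3$, and the mean telescopes to $\hat y_i$.

By Markov's inequality, $\sum J_i\le8N$ with probability at least $3/4$. There are at most $2^{8N}$ such sequences $(J_i)$. Given $J_i=j$, the vector $Y_i$ lies in a fixed set of size at most $\exp(Crj\log(2k))$. Let $\mathcal N$ consist of all the resulting sequences.
\end{proof}

In both applications, we cut $[0,T]$ into $N$ intervals of length $h=T/N$. The vector $\hat y_i$ is the mean of a relaxed control on the $i$-th interval.

\subsection{State-to-state transfer on branching trees}

\begin{proposition}\label{pr:lowss}
Consider a tree system with set of gaps $\Omega$ and couplings of modulus $1$. Suppose the tree has a root $o$ with at most $r$ children, and every other vertex has at most two children. If $k\ge k_0$, then $\tau_\st\ge c\sqrt{k/\log k}$.
\end{proposition}

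\begin{proof}
It suffices to show that $T\ge c\sqrt{k/\log k}$ whenever $T>\tau_\st$ and $1\le T\le\sqrt k$.

Every unit vector is $e^{vB}W(T)e_o$ for some $v$ and some relaxed trajectory. Conjugation by $e^{vB}$ preserves relaxed trajectories. So every unit vector is the endpoint of a solution of $\dot\psi=A[y(t)]\psi$ with $y(t)\in K$ and $\psi(0)\in\C e_o$.

Let $P$ be the projection onto the vertices of depth at least $2$. Its rank is at least $n-r\ge n/2$. With $\phi=P\psi$ and $H[y]=PA[y]P$,
\[
\dot\phi=H[y(t)]\phi+f(t),\qquad\phi(0)=0 .
\]
Here $\|H[y]\|_{op}\le3\|y\|_\infty$. The source $f=PA[y](I-P)\psi$ has norm at most $2$, and is supported on the at most $2r$ vertices of depth $2$. The possible endpoints $\phi(T)$ fill the unit ball of the range of $P$.

Take $N=\lceil C_0T^2\rceil$, with $C_0\ge1$ to be chosen. Round the integral of $f$ over the $i$-th interval, with error at most $h^2$, to a point $f_i$ of a fixed set of size at most $(5/h)^{4r}$. Since $\|\dot\phi\|\le5$, the vectors $\phi_i=\phi(ih)$ satisfy
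\[
\phi_i=\phi_{i-1}+hH[\hat y_i]\phi_{i-1}+f_i+O(h^2),
\]
with an absolute implied constant. Using Lemma \ref{le:sample}, define
\[
V_i=e^{hH[Y_i]},\qquad\tilde\phi_0=0,\qquad\tilde\phi_i=V_i\tilde\phi_{i-1}+f_i .
\]
The errors $\varepsilon_i=\tilde\phi_i-\phi_i$ obey $\varepsilon_i=V_i(\varepsilon_{i-1}+\eta_i)$, where
\[
\eta_i=\phi_{i-1}-V_i^{-1}(\phi_i-f_i)=hH[Y_i-\hat y_i]\phi_{i-1}+O(h^2).
\]
The vector $\eta_i$ is independent of $\varepsilon_{i-1}$. It satisfies $\|\eta_i\|\le Ch$ and $\|\E\eta_i\|\le Ch^2$. As $V_i$ is unitary,
\[
1+\E\|\varepsilon_i\|^2\le(1+Ch^2)(1+\E\|\varepsilon_{i-1}\|^2).
\]
Thus $\E\|\varepsilon_N\|^2\le e^{CT^2/N}-1\le1/8$ for $C_0$ large. With positive probability, both $\|\varepsilon_N\|\le1/2$ and $(Y_i)\in\mathcal N$.

The vector $\tilde\phi_N$ is determined by $(Y_i)$ and $(f_i)$. So a unit ball of real dimension at least $n$ is covered by $|\mathcal N|(5/h)^{4rN}$ balls of radius $1/2$. Since $1/h\le C\sqrt k$, comparison of volumes gives $n\le CT^2r\log k$.
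\end{proof}

\subsection{Unitary synthesis on a star}

\begin{proposition}\label{pr:star}
Consider the star with center $0$, leaves $1,\dots,n$, and couplings of modulus $1$. Let the numbers $b_j-b_0$ enumerate $\Omega$. Then $\tau^\sharp_\us\le C\sqrt n$. If $k\ge k_0$, then $\tau_\us\ge c\sqrt{nk/\log k}$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (generic spectrum).}
Say that a unitary \emph{costs} at most $T$ if it is a diagonal unitary times an element of $\cP_T$. Costs are subadditive. For a unit vector $w$ on the leaves, $\exp(\theta(e_0w^*-we_0^*))$ costs at most $\theta\|w\|_\infty$. Taking $\theta=\pi$, the reflection $I-2ww^*$ costs at most $\pi\|w\|_\infty$.

A subspace $E\subset\C^n$ of dimension $j$ contains a unit vector with $\|w\|_\infty\le j^{-1/2}$. Indeed, an extreme point of the intersection of $E$ with the unit polydisc has at least $j$ unimodular coordinates. Choosing such vectors successively gives an orthonormal basis of $E$. Therefore every unitary involution of $\C^n$ costs at most $\pi\sum_{j\le n}j^{-1/2}\le2\pi\sqrt n$.

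Every $U\in SU(n)$ is a product of four unitary involutions. This is classical (compare \cite{HK}), and we recall why. If $p_j$ is the product of the first $j$ eigenvalues, then $p_n=1$ and, in an eigenbasis,
\[
U=\operatorname{diag}(p_1,\bar p_1,p_3,\bar p_3,\dots)\,\operatorname{diag}(1,p_2,\bar p_2,\dots),
\qquad
\begin{pmatrix}p&0\\0&\bar p\end{pmatrix}=\begin{pmatrix}0&p\\\bar p&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Finally, one rotation of cost at most $\pi/2$ and a diagonal factor reduce any element of $SU(n+1)$ to $1\oplus SU(n)$. Hence $\T\cP_T=SU(n+1)$ for $T=\pi/2+8\pi\sqrt n$. Lemmas \ref{le:poly} and \ref{le:relax} give $\tau_\us^\sharp\le3T$.

\smallskip\noindent\textbf{Step 2 (degenerate spectrum).}
Let $T>\tau_\us$ and $d=n+1$. Each element of $SU(d)$ is $ZW(T)$, with $Z\in\T$ and $W$ a relaxed trajectory. Let $W_i$ be the propagator on the $i$-th interval. Put $V_i=e^{hA[Y_i]}$ and $V=V_N\cdots V_1$.

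We use the Frobenius norm $\|\cdot\|_{\mathrm F}$ and the trace norm $\|\cdot\|_{\mathrm{tr}}$. Since $\|A[y]\|_{\mathrm F}^2\le2n\|y\|_\infty^2$, the integral form of the second-order remainder gives
\[
\|W_i-I-hA[\hat y_i]\|_{\mathrm{tr}}\le nh^2,\qquad\|V_i-I-hA[Y_i]\|_{\mathrm{tr}}\le9nh^2 .
\]
The $V_i$ are independent and their means are contractions. Telescoping yields $\|\E V-W(T)\|_{\mathrm{tr}}\le10nT^2/N$. By unitarity,
\[
\E\|V-W(T)\|_{\mathrm F}^2=2\operatorname{Re}\operatorname{Tr}\bigl(W(T)^*(W(T)-\E V)\bigr)\le20nT^2/N .
\]
Take $N=\lceil160T^2\rceil$. With positive probability, both $\|V-W(T)\|_{\mathrm F}\le\sqrt d/2$ and $(Y_i)\in\mathcal N$. Rounding the entries of $Z$ to seventh roots of unity adds an error of at most $\sqrt d/2$. So $SU(d)$ is covered by $7^d|\mathcal N|$ Frobenius balls of radius $\sqrt d$ with unitary centers.

The ball centered at $U_0$ is the set where $\operatorname{Re}\operatorname{Tr}(U_0^*U)\ge d/2$. This function of $U$ is centered and $\sqrt d$-Lipschitz. By concentration on $SU(d)$ \cite[Chapter 5]{Me}, a centered $L$-Lipschitz function exceeds $t$ with probability at most $2e^{-cdt^2/L^2}$. Each ball thus has measure at most $2e^{-cd^2}$. Since $n\ge k\ge k_0$, we obtain $n^2\le CNr\log k$. In particular $N\ge2$, so $T^2\ge N/320\ge cnk/\log k$.
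\end{proof}

\begin{proof}[Proof of the lower bounds of Theorem \ref{th:price}]
If $\kappa<k_0$, it is enough to note that two-level systems have ratio $1$. Otherwise, replace $\Omega$ by a subset $\{\omega_1<\dots<\omega_n\}$ attaining the redundancy, and let $r$ be its additive dimension. Then $k=\kappa$, and Proposition \ref{pr:star} gives the bound on $\Pi_\us$.

For $\Pi_\st$, take the vertices $0,\dots,n$. Give the vertex $j\ge1$ the parent and eigenvalue
\begin{equation}\label{eq:tree}
p(j)=\max\{0,\lceil(j-r)/2\rceil\},\qquad b_j=b_{p(j)}+\omega_j,
\end{equation}
and choose $b_0$ so that $B$ is traceless. Since $p$ is non-decreasing, induction shows that $(b_j)$ is strictly increasing. With unit couplings, this is a tree system of diameter at most $C\log k$. Proposition \ref{pr:ss} gives $\tau_\st^\sharp\le C\log k$, and Proposition \ref{pr:lowss} gives $\tau_\st\ge c\sqrt{k/\log k}$.
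\end{proof}

\section{Application: Sidon Sets and the Binary Tree}\label{s:appl}

\begin{proof}[Proof of Theorem \ref{th:sidon}]
Clearly (iv) implies (ii) and (iii). Suppose that (ii) or (iii) holds. The lower bounds of Theorem \ref{th:price} do not involve $n$. Applied to the finite subsets of $\Omega$, they give $\kappa(\Omega)<\infty$. Pisier's theorem yields (i).

Now assume (i). The set $\Omega\cup(-\Omega)$ has redundancy at most $2\kappa(\Omega)$, so it is Sidon. Consider the restrictions to $\Omega$ of the Fourier transforms of positive measures of mass at most $1$ on the dual group. They form a closed convex subset of $\ell^\infty(\Omega)$. It is absorbing by Drury's theorem, so by Baire's theorem it contains a ball of some radius $\delta>0$ around $0$.

For any system as in (iv), $K$ therefore contains the polydisc of radius $\delta$. All coupled pairs have distinct gaps. Hence, at every time, the generator in \eqref{eq:W} can be made equal to $\delta H$, for any $H$ allowed in the definition of $\cP_T$. This means that $\cP_T\subset\mathcal R_{T/\delta}$. Lemmas \ref{le:poly} and \ref{le:relax} give (iv) with $C_\Omega=6/\delta$.
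\end{proof}

\begin{proof}[Proof of Corollary \ref{co:binary}]
The diameter is of order $\log d$, and so is $\tau^\sharp_\st$ by Proposition \ref{pr:ss}. The powers of $2$ form a Sidon set, so Theorem \ref{th:sidon} gives (a).

In (b), the subset sums of the gaps are non-negative integers smaller than $d^{a+1}$. The additive dimension is thus at most $r=\lceil(a+1)\log_2d\rceil$. For $d$ large in terms of $a$, Proposition \ref{pr:lowss} gives the lower bound. For the remaining $d$, use $\tau_\st\ge\Delta/2$. The upper bound is Proposition \ref{pr:diam}.
\end{proof}

Formula \eqref{eq:tree} with $r=2$ shows that any $d-1$ distinct positive gaps can be realized on the binary tree with a simple spectrum.

\appendix
\section{Gaussian tools}\label{s:gauss}

Below, $G$ and $G'$ are independent standard Gaussian vectors in $\R^p$. For Gaussian concentration, (G3) and (G4), see \cite{P89}. For (G5), see \cite[Theorem 2.2]{P86}.

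\begin{itemize}
\item[(G1)] \emph{Convex comparison.} Let $\varphi$ be convex. If $G_1,G_2$ are centered Gaussian vectors with $\operatorname{Cov}G_1\le\operatorname{Cov}G_2$, then $\E\varphi(G_1)\le\E\varphi(G_2)$. If $\vartheta$ has independent centered coordinates in $[-a,a]$, then $\E\varphi(\vartheta)\le\E\varphi(a\sqrt{\pi/2}\,G)$. Both follow from Jensen's inequality, the second by way of random signs.

\item[(G2)] \emph{Concentration.} A non-negative sublinear function $\varphi$ is Lipschitz with constant $\sqrt{2\pi}\,\E\varphi(G)$, by (G1) applied to one-dimensional projections. For such functions, Gaussian concentration gives
\[
(\E\varphi(G)^2)^{1/2}\le C\,\E\varphi(G),\qquad
\E\max_{j\le N}\varphi_j(G)\le C\sqrt{\log(2N)}\,\max_j\E\varphi_j(G).
\]

\item[(G3)] \emph{Sudakov.} If $Q$ contains $N$ points at mutual distances at least $\delta$, then $\E h_Q(G)\ge c\delta\sqrt{\log N}$.

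\item[(G4)] \emph{Urysohn.} For a non-empty compact convex set $Q\subset\R^p$, $\E h_Q(G)\ge cp\operatorname{vol}(Q)^{1/p}$.

\item[(G5)] \emph{Maurey--Pisier.} For a Lipschitz map $\Theta:\R^p\to\R^p$ and a convex function $\varphi$,
\[
\E\varphi(\Theta(G)-\E\Theta(G))\le\E\varphi\bigl(\tfrac\pi2\,\Theta'(G)G'\bigr).
\]
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AC} {\sc A.~Agrachev and T.~Chambrion}, {\em An estimation of the controllability time for single-input systems on compact Lie groups}, ESAIM Control Optim. Calc. Var., 12 (2006), pp.~409--441.
\bibitem{AS} {\sc A.~Agrachev and Y.~Sachkov}, {\em Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{Bo} {\sc J.~Bourgain}, {\em Sidon sets and Riesz products}, Ann. Inst. Fourier, 35 (1985), pp.~137--148.
\bibitem{Ca} {\sc E.~Campbell}, {\em Random compiler for fast Hamiltonian simulation}, Phys. Rev. Lett., 123 (2019), 070503.
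\bibitem{Ch} {\sc T.~Chambrion}, {\em Flux-based time bounds for harmonically degenerate quantum systems}, arXiv:2610.26205.
\bibitem{CM1} {\sc T.~Chambrion and C.~Mendico}, {\em Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth}, arXiv:2611.12502.
\bibitem{CM2} {\sc T.~Chambrion and C.~Mendico}, {\em Minimal control time of large generic quantum systems at critical spectral growth}, arXiv:2611.14091.
\bibitem{CHKT} {\sc C.-F.~Chen, H.-Y.~Huang, R.~Kueng, and J.~A.~Tropp}, {\em Concentration for random product formulas}, PRX Quantum, 2 (2021), 040305.
\bibitem{Dr} {\sc S.~W.~Drury}, {\em The Fatou--Zygmund property for Sidon sets}, Bull. Amer. Math. Soc., 80 (1974), pp.~535--538.
\bibitem{HK} {\sc P.~R.~Halmos and S.~Kakutani}, {\em Products of symmetries}, Bull. Amer. Math. Soc., 64 (1958), pp.~77--78.
\bibitem{Ka} {\sc J.-P.~Kahane}, {\em Ensembles quasi-ind\'ependants et ensembles de Sidon}, arXiv:0709.4386.
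\bibitem{LABR} {\sc J.~Lee, C.~Arenz, D.~Burgarth, and H.~Rabitz}, {\em An upper bound on the time required to implement unitary operations}, arXiv:1905.11482.
\bibitem{LM} {\sc S.~Lloyd and S.~Montangero}, {\em Information theoretical analysis of quantum optimal control}, Phys. Rev. Lett., 113 (2014), 010502.
\bibitem{Me} {\sc E.~S.~Meckes}, {\em The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MP} {\sc V.~D.~Milman and A.~Pajor}, {\em Entropy and asymptotic geometry of non-symmetric convex bodies}, Adv. Math., 152 (2000), pp.~314--335.
\bibitem{P83} {\sc G.~Pisier}, {\em Arithmetic characterizations of Sidon sets}, Bull. Amer. Math. Soc., 8 (1983), pp.~87--89.
\bibitem{P86} {\sc G.~Pisier}, {\em Probabilistic methods in the geometry of Banach spaces}, in Lecture Notes in Math. 1206, Springer, 1986, pp.~167--241.
\bibitem{P89} {\sc G.~Pisier}, {\em The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
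\bibitem{RG} {\sc C.-H.~Rhee and P.~W.~Glynn}, {\em Unbiased estimation with square root convergence for SDE models}, Oper. Res., 63 (2015), pp.~1026--1043.
\bibitem{WB} {\sc M.~Wiedmann and D.~Burgarth}, {\em Quantum speed limits from symmetries in quantum control}, arXiv:2506.10069.
\end{thebibliography}
\end{document}
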